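# Minimax estimation of extreme conditional value-at-risk and expected shortfall with semi-strong innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rate for estimating extreme conditional value-at-risk (CVaR) and conditional expected shortfall (CES) in a nonparametric location-scale model with semi-strong innovations. Each innovation is independent of the current covariate and has mean zero and variance one given the past, but the innovations need not be serially independent. We assume a Pareto-type tail with exponent $\kappa>2$ and a polynomial remainder, strong mixing at rate $l^{-B}$ with $B\ge2$, smoothness $s\ge d/(B-1)$ in dimension $d$, and tail probabilities that vanish at most polynomially fast. The rate is the sum of a volatility term and a tail term. Both keep the order they have under IID innovations if and only if $4<\kappa\le 2B+2$. For $\kappa<2B+2$ we obtain the IID Gaussian limits at intermediate levels where the volatility error is negligible. For $\kappa>2B+2$ we construct a fixed process with Student-t marginals whose intermediate order statistics do not converge at the IID rate.

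**Keywords and phrases.** conditional value-at-risk, conditional expected shortfall, minimax lower bounds, martingale differences, strong mixing.

**JEL classifications.** C14, C22, G10. **AMS-MS classifications.** 62G32, 62C20, 62G08.

## 1 Introduction

Let $Y_t$ be the loss on an asset in period $t$, and let $X_t\in\mathbb R^d$ collect lagged losses and other conditioning variables. For $a\in(0,1)$, $a$-CVaR$(\mathbf x)$ is the $a$-quantile of $Y_t$ given $X_t=\mathbf x$, and $a$-CES$(\mathbf x)$ is the conditional mean loss beyond that quantile. Suppose that
$$Y_t=m(X_t)+\sigma(X_t)\varepsilon_t,\tag{1}$$
where $\varepsilon_t$ is independent of $X_t$ and has distribution $F$ with quantiles $q(a)$. Then
$$a\text{-CVaR}(\mathbf x)=m(\mathbf x)+\sigma(\mathbf x)q(a),\qquad a\text{-CES}(\mathbf x)=m(\mathbf x)+\sigma(\mathbf x)E(\varepsilon_t\mid\varepsilon_t>q(a)).\tag{2}$$

Martins-Filho, Yao and Torero (2018), henceforth MYT, study a nonparametric version of the two-stage method of McNeil and Frey (2000). They estimate (2) with relative error of order $N^{-1/2}$, where $N\propto n(1-a)$ is the number of tail observations. They assume mixing coefficients of order $l^{-B}$ with $B>2$, and IID innovations with tail exponent $\kappa>4$. Their footnote 3 excludes the innovations of semi-strong GARCH models, for which only the first two conditional moments are specified. We determine how far their rate extends to that case.

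The question matters because a correct volatility model standardizes two conditional moments, but need not remove dependence among large losses. Semi-strong models were introduced by Drost and Nijman (1993), and their parametric estimation is studied by Lee and Hansen (1994) and Linton, Pan and Wang (2010). Later work on extreme risk in model (1) keeps IID innovations; see Ahmad et al. (2020), Girard, Stupfler and Usseglio-Carleve (2021) and Chaouch and Bouchentouf (2026).

For dependent extremes, Drees (2003), Hill (2015) and Daouia, Stupfler and Usseglio-Carleve (2023) give sufficient conditions for asymptotic normality, with variances that in general depend on the serial dependence. Kulik and Soulier (2011) find a change of limiting behavior for tail empirical processes under long memory stochastic volatility. These are not minimax results. The lower bounds of Hall and Welsh (1984) and Novak (2014) concern IID samples.

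Under the assumptions of sections 2 and 3, which include $B\ge2$ and smoothness $s\ge d/(B-1)$, we make three contributions.

a) We show that the minimax rate is the IID rate with $\kappa$ and $d$ replaced by
$$\kappa_*=\kappa+\frac{(\kappa-2B-2)_+}{B},\qquad d_*=\begin{cases}d\left(1+\dfrac{4-\kappa}{2B+2-\kappa}\right),&2<\kappa<4,\\[1ex] d,&\kappa\ge4,\end{cases}\tag{3}$$
in the sense made precise in (6) and (7), with an additional logarithmic factor at $\kappa=4$. Thus a tail that is too *light* slows down every estimator.

b) For $\kappa<2B+2$, we show that empirical estimators at intermediate levels have the IID limit law whenever the first stage is negligible. No assumption on joint exceedances is needed.

c) For $\kappa>2B+2$, we exhibit one fixed process for which $\sqrt N$-convergence of the sample quantile fails, even when the innovations are observed.

The threshold $2B+2$ has a simple explanation. Unit conditional variance bounds the conditional probability of exceeding $u$ by $u^{-2}$. An episode in which this bound is nearly attained can occupy a fraction $u^{2-\kappa}$ of the time, and mixing lets it last $u^{(\kappa-2)/B}$ periods. It then contains about $u^{(\kappa-2)/B-2}$ exceedances. This number diverges exactly when $\kappa>2B+2$.

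Section 2 describes the innovations and the estimators. Section 3 gives the remaining assumptions and the theorems. Section 4 concludes, and all proofs are in the Appendix.

## 2 Estimation of $a$-CVaR and $a$-CES

Let $\mathcal F_{t-1}$ be generated by $X_t$ and $\{(X_j,\varepsilon_j):j<t\}$. Fix $\kappa>2$, $r>0$ and $L>1$.

**Assumption SS.** $\{(X_t,\varepsilon_t)\}_{t\in\mathbb Z}$ is strictly stationary, $\varepsilon_t$ is independent of $X_t$, $E(\varepsilon_t\mid\mathcal F_{t-1})=0$ and $E(\varepsilon_t^2\mid\mathcal F_{t-1})=1$.

**Assumption FR.** $F$ has a density $f$. For some $c_F\in[1/L,L]$ and all $y\ge1$,
$$|y^{\kappa+1}f(y)-c_F|\le Ly^{-r},\qquad F(-y)\le Ly^{-\kappa}.$$

**Remarks on SS and FR.** 1. Equations (2) remain exact under SS. As in MYT, the risk measures condition on $X_t$ and not on the entire past.

2. FR is a uniform counterpart of the tail conditions in MYT, whose parameters are $k_0=-1/\kappa$ and $\rho=-r$. A standardized Student-t distribution with $\kappa$ degrees of freedom satisfies it with $r=2$.

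We observe $\{(X_t,Y_t)\}_{t=1}^n$, fix $\mathbf x\in\mathcal G=[0,1]^d$ and write $p=1-a$. The estimators depend on a bandwidth $b$, a truncation level $T$ and a tail probability $p_*$, all specified in section 3.

The first stage uses the observations with $t\le n_1=\lfloor n/3\rfloor$. Partition $\mathcal G$ into cubes $J$ with side $b$ and centers $x_J$. On $J$, let $z(x)$ be the vector of monomials in $(x-x_J)/b$ of degree less than $s$, the smoothness of $m$ and $\sigma$. Let $\hat m$ be the least squares fit of $Y_t$ on $z(X_t)$ within $J$, clipped to $[-L,L]$. Next solve
$$\sum_{t\le n_1:\,X_t\in J}z(X_t)\,\chi\!\left((Y_t-\hat m(X_t))e^{-z(X_t)^\top\hat\beta}\right)=0,\qquad \chi(y)=\min(y^2,T^2)-1,$$
and let $\hat\sigma=e^{z^\top\hat\beta}$, clipped to $[1/(2L),L]$. This is a local version of the scale estimator of Huber (1964). A fit that is not uniquely defined is set equal to 1.

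The second stage uses $\mathcal I=\{t:2n/3<t\le n,\ X_t\in\mathcal G\}$. For $t\in\mathcal I$ put $\hat U_t=Y_t-\hat m(X_t)$ and $\hat\varepsilon_t=\hat U_t/\hat\sigma(X_t)$. Let
$$\hat Q_\varepsilon(w)=\inf\{y:\#\{t\in\mathcal I:\hat\varepsilon_t>y\}\le w|\mathcal I|\},$$
and define $\hat Q_U$ from the $\hat U_t$ in the same way. If $p\ge p_*$, put
$$\hat q=\hat Q_\varepsilon(p),\qquad \hat E=\hat q+\frac1{p|\mathcal I|}\sum_{t\in\mathcal I}(\hat\varepsilon_t-\hat q)_+.\tag{4}$$
If $p<p_*$, extrapolate as in Weissman (1978):
$$\hat\gamma=\log_2\frac{\hat Q_U(p_*)}{\hat Q_U(2p_*)},\qquad \hat q=\hat Q_\varepsilon(p_*)\left(\frac{p_*}{p}\right)^{\hat\gamma},\qquad \hat E=\frac{\hat q}{1-\hat\gamma}.\tag{5}$$
The estimators of $a$-CVaR$(\mathbf x)$ and $a$-CES$(\mathbf x)$ are $\hat m(\mathbf x)+\hat\sigma(\mathbf x)\hat q$ and $\hat m(\mathbf x)+\hat\sigma(\mathbf x)\hat E$. We compute $\hat\gamma$ from unstandardized residuals so that extrapolation does not magnify the error in $\hat\sigma$.

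## 3 Asymptotic characterization of the attainable accuracy

### 3.1 Assumptions and rates

**Assumption A1.** The strong mixing coefficients of $\{(X_t,\varepsilon_t)\}$ satisfy $\alpha(l)\le Ll^{-B}$, where $B\ge2$. On $\mathcal G$, $X_t$ has a density with values in $[1/L,L]$.

**Assumption A2.** On $\mathcal G$, $m$ and $\sigma$ have Hölder norms of order $s$ at most $L$, and $\sigma\ge1/L$. Moreover $s\ge d/(B-1)$.

These ranges contain the values $B>2$, $s\ge2d$ considered by MYT. Let $\mathcal P(\kappa)$ be the class of processes (1) satisfying SS, FR, A1 and A2. So that the tail exponent is unknown, we work with
$$\mathcal P_n=\bigcup_{|\kappa'-\kappa|\le1/\log n}\mathcal P(\kappa').$$
Throughout, $p\to0$ and $\log(1/p)=O(\log n)$. This covers levels inside and beyond the range of the sample.

With $d_*$ and $\kappa_*$ as in (3), the volatility term is
$$\delta_n=n^{-s/(2s+d_*)}\ \text{ if }\kappa\ne4,\qquad \delta_n=(\log n/n)^{s/(2s+d)}\ \text{ if }\kappa=4.\tag{6}$$
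Put $e(u)=(u^{\kappa_*}/n)^{1/2}$ and $u_n=n^{1/(2r+\kappa_*)}$, so that $e(u_n)=u_n^{-r}$. The tail term is
$$\tau_n=\begin{cases}e(p^{-1/\kappa}),&p^{-1/\kappa}\le u_n,\\ u_n^{-r}\left(1+\log(p^{-1/\kappa}/u_n)\right),&p^{-1/\kappa}>u_n.\end{cases}\tag{7}$$

**Assumption A3.** $b=1/\lceil\delta_n^{-1/s}\rceil$ and $p_*=u_n^{-\kappa}$. Also $T=\infty$ if $\kappa>4$, and $T=b^{-d/(2B+2-\kappa)}$ if $\kappa\le4$.

### 3.2 The minimax rate for $a$-CVaR$(\mathbf x)$ and $a$-CES$(\mathbf x)$

Let $\theta$ denote either risk measure.

**Theorem 1.** *Let $\kappa>2$, $r>0$, $B\ge2$ and $s\ge d/(B-1)$. Let $p\to0$ with $\log(1/p)=O(\log n)$. There are $L_0$ and $c>0$ such that, for $L\ge L_0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P_n}P\left(|\hat\theta/\theta-1|\ge c(\delta_n+\tau_n)\right)\ge\frac14,$$
*where the infimum is over all estimators. The bound with $\tau_n$ alone holds already for $X_t=(Y_{t-1},\dots,Y_{t-d})$, $m=0$ and constant $\sigma$.*

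**Theorem 2.** *For the same parameters and levels, and any $L$, the estimators of section 2 tuned by A3 satisfy $\hat\theta/\theta-1=O_p(\delta_n+\tau_n)$ uniformly over $\mathcal P_n$.*

**Remarks.** 1. Suppose that $\varepsilon_t$ is required to be independent of $\mathcal F_{t-1}$. Then for every $\kappa>2$ the minimax rate is $n^{-s/(2s+d)}$ plus (7) with $\kappa_*=\kappa$. The lower bound is given by Steps 1, 2 and 4 in the proof of Theorem 1. For the upper bound, take $T$ to be a large constant. The score in Lemma 3 is then a bounded martingale difference, and Lemma 2 applies to exceedances with $\lambda=\mu$. Hence both terms have their IID order exactly when $4<\kappa\le2B+2$.

2. The loss for $\kappa\le4$ uses persistent covariates. If the densities of $(X_0,X_l)$ are bounded uniformly in $l\ge1$, a large constant $T$ restores the volatility term $n^{-s/(2s+d)}$. Indeed, the covariances of the score in Lemma 3 then sum to at most $C\sum_l\min(b^{2d},l^{-B})\le Cb^d$.

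When the remainder in FR is exactly of order $y^{-r}$, the bias condition of MYT allows $N$ up to order $n^{2r/(2r+\kappa)}$. At this order, (7) gives $\tau_n\asymp N^{-1/2}$ if $\kappa_*=\kappa$, and $\tau_n\asymp u_n^{-r}\log n$ otherwise. This proves the following.

**Corollary 1.** *In the setting of Theorem 1, let $\kappa>4$ and $n(1-a)\asymp N\asymp n^{2r/(2r+\kappa)}$, with $N=O(n^{2s/(2s+d)})$. An estimator with relative error $O_p(N^{-1/2})$ uniformly over $\mathcal P_n$ exists if and only if $\kappa\le2B+2$.*

### 3.3 Asymptotic normality and its failure

The threshold also appears for a fixed process.

**Theorem 3.** *a) Let $2<\kappa<2B+2$ and fix a process in $\mathcal P(\kappa)$. Suppose that $np\to\infty$ and $np\,\delta_n^2\to0$. Choose $b$ and $T$ by A3, use (4) regardless of $p_*$, and put $N=p|\mathcal I|$. Then $\sqrt N(\hat\theta/\theta-1)\overset d\to\mathcal N(0,\Sigma)$, where*
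$$\Sigma=\frac1{\kappa^2}\ \text{ for CVaR},\qquad \Sigma=\frac{2(\kappa-1)}{\kappa^2(\kappa-2)}\ \text{ for CES}.$$

*b) Let $\kappa>2B+2$, $r\le2$ and $L\ge L_0$. There is a process in $\mathcal P(\kappa)$ with $m=0$, $\sigma=1$, $X_t=(Y_{t-1},\dots,Y_{t-d})$ and standardized Student-t innovations that has the following property. For every sequence of integers $N\to\infty$ with $N/n\to0$,*
$$\sqrt N\left(\frac{\varepsilon_{(n-N)}}{q(1-N/n)}-1\right)$$
*is not bounded in probability. Here $\varepsilon_{(1)}\le\dots\le\varepsilon_{(n)}$ are the order statistics of the innovations.*

The variances in a) are those of the empirical quantile and shortfall of an IID sample.

## 4 Summary and conclusion

Under SS, FR, A1 and A2, replacing IID innovations by semi-strong ones leaves both terms of the minimax rate unchanged precisely when $4<\kappa\le2B+2$. Below this range the volatility is harder to estimate. Above it the tail is harder to estimate, because the variance constraint no longer prevents long clusters of exceedances.

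Our tuning uses the parameters of the class. We have not addressed adaptation, the limit law at $\kappa=2B+2$, or smoothness below $d/(B-1)$.

## Appendix - Proofs

The letters $c,C$ denote positive constants that do not depend on $n$ or on the member of the class, and $n$ is large. We use three standard results; see Hall and Heyde (1980).

- Bounded variables separated by $l$ periods satisfy $|\mathrm{Cov}(U,U')|\le4\alpha(l)\|U\|_\infty\|U'\|_\infty$.
- Martingale differences satisfy Rosenthal's inequality, $E(\sum D_t)^4\le C\{E(\sum E(D_t^2\mid\mathcal F_{t-1}))^2+\sum ED_t^4\}$.
- If an array of martingale differences is bounded by constants tending to zero and $\sum D_t^2\to\varsigma^2$ in probability, then $\sum D_t\overset d\to\mathcal N(0,\varsigma^2)$.

Note that $\kappa_*=\max\{\kappa,(\kappa-2)(1+1/B)\}$. Let $\Gamma$ equal $1$, $\log T$ or $T^{4-\kappa}$ according as $\kappa>4$, $\kappa=4$ or $\kappa<4$. By A3,
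$$b^s\asymp\delta_n,\qquad nb^{2s+d}\asymp\Gamma,\qquad b^{-d/B}T^{(2-\kappa)(1-1/B)}=T^{4-\kappa}\ \text{ if }\kappa\le4.\tag{8}$$

### Lower bounds

We use a Markov chain of the type studied by Doukhan, Massart and Rio (1994), to whom part a) of the next lemma is essentially due. Let $\pi$ be a probability measure, let $\varrho$ be a function with values in $(0,1]$, and put $\bar\varrho=\int\varrho\,d\pi$. From state $v$ the chain *renews* with probability $\varrho(v)$, drawing its next state from $\nu=\varrho\pi/\bar\varrho$. Otherwise it stays at $v$. The law $\pi$ is invariant, and $\{V_t\}$ denotes the stationary chain.

**Lemma 1.** *a) If $\pi(\varrho\le z)\le Cz^B$ for all $z>0$, the chain is absolutely regular with coefficients at most $C'l^{-B}$.*

*b) Consider two chains with the same $\varrho$ and with $d\pi_1=(1+\varphi)d\pi_0$. The Kullback–Leibler divergence of their paths of length $n$ is at most $\int(1+n\varrho)\varphi^2d\pi_0$.*

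*Proof.* a) The transition operator $\Pi$ is self-adjoint on $L^2(\pi)$. It is nonnegative, because $\langle g,\Pi g\rangle=\int(1-\varrho)g^2d\pi+\langle\varrho,g\rangle^2/\bar\varrho$. Given a renewal, another occurs $k\ge1$ steps later with probability
$$\langle\varrho,\Pi^{k-1}\varrho\rangle/\bar\varrho=\bar\varrho+\langle\varrho-\bar\varrho,\Pi^{k-1}(\varrho-\bar\varrho)\rangle/\bar\varrho\ge\bar\varrho.$$
Decompose according to the first and last renewals. The law of $(V_0,V_l)$ then dominates
$$\pi(dv)\pi(dv')\sum_{1\le i\le j\le l}(1-\varrho(v))^{i-1}\varrho(v)\,\varrho(v')(1-\varrho(v'))^{l-j}.$$
The sum is the probability that independent geometric variables with parameters $\varrho(v)$ and $\varrho(v')$ add up to at most $l+1$. So the total variation distance from $\pi\otimes\pi$ is at most $2\int(1-\varrho)^{\lfloor(l+1)/2\rfloor}d\pi\le C'l^{-B}$. For a Markov chain this distance is the absolute regularity coefficient.

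b) Revealing the renewal times can only increase the divergence, which becomes $\mathrm{KL}(\pi_1,\pi_0)+(n-1)\bar\varrho_1\mathrm{KL}(\nu_1,\nu_0)$. The first term is at most $\int\varphi^2d\pi_0$. Also,
$$\bar\varrho_1\mathrm{KL}(\nu_1,\nu_0)=\int\varrho(1+\varphi)\log(1+\varphi)\,d\pi_0-\bar\varrho_1\log\frac{\bar\varrho_1}{\bar\varrho_0}\le\int\varrho(\varphi+\varphi^2)\,d\pi_0-(\bar\varrho_1-\bar\varrho_0)=\int\varrho\varphi^2d\pi_0.\qquad\square$$

Absolute regularity coefficients dominate strong mixing coefficients. They do not increase when each state is replaced by a conditionally independent observation, and they are subadditive over independent processes (Bradley, 2005).

**Theorem 1.** *Proof.* By Pinsker's inequality and Le Cam's two-point argument, it suffices to treat $\tau_n$ and $\delta_n$ separately as follows. For each we find $P_0,P_1\in\mathcal P_n$ whose samples have divergence at most $1/2$, and whose targets have a relative difference of that order.

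Fix an integer $j\ge r/2$. Let $f_0$ be the density proportional to $(1+y^{2j})^{-(\kappa+1)/(2j)}$, rescaled to have variance one. For $j=1$ this is the Student-t density. It satisfies
$$f_0\asymp(1+|y|)^{-\kappa-1},\qquad y^{\kappa+1}f_0(y)=c_0+O(y^{-r}),\qquad |yf_0'|+|y^2f_0''|\le Cf_0.$$
Below, $\epsilon\in(0,1)$ is a small constant that is chosen last.

*Step 1: reduction for the tail term.* We take $X_t=(Y_{t-1},\dots,Y_{t-d})$, $m=0$ and $\sigma$ constant. Under $P_i$, $Y_t$ will be independent of $X_t$, with a symmetric density $f_i$ and upper $w$-quantile $Q_i(w)$. Put
$$u=\min\{u_n,Q_0(p)/4\},\qquad \eta=\epsilon\,e(u).$$
Then $u\to\infty$, $\eta\le u_n^{-r}\le u^{-r}$ and $\eta\log(Q_0(p)/u)\asymp\epsilon\tau_n$. The density $f_1$ will have three properties:

- (i) $f_1(y)=f_0(y)(1+O(\eta))$ for $|y|\le2u$;
- (ii) $y^{\kappa-\eta+1}f_1(y)=c_1+O(y^{-r})$ for $y>2u$, where $c_1=c_0u^{-\eta}(1+O(\eta))$;
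- (iii) $f_1(y)\ge f_0(y)(1+c\eta\log(y/u))$ for $y\ge4u$.

By (i), the expansion in (ii) also holds for $1/2\le y\le2u$, since there $\eta(1+|\log(u/y)|)\le C\eta(u/y)^r\le Cy^{-r}$. Hence $f_1$ satisfies FR with exponent $\kappa-\eta$ for large $L$. So does any rescaling of $f_1$ by a factor tending to one. Also $\eta\le1/\log n$.

Integrate (iii) and use $yf_0(y)\le C\int_y^\infty f_0$. This gives
$$Q_1(w)\ge Q_0(w)\left(1+c\eta\log(Q_0(p)/u)\right)\qquad\text{for all }w\le p.$$
The targets are $Q_i(p)$ and $p^{-1}\int_0^pQ_i(w)dw$, so both have relative difference at least $c\epsilon\tau_n$.

*Step 2: $\kappa\le2B+2$.* We use the perturbation of Hall and Welsh (1984). Let the $Y_t$ be IID, with $f_1\propto f_0(y)\max(1,|y|/u)^\eta$. The normalizing constant is $1+O(\eta u^{-\kappa})$, so (i)–(iii) hold. The variance of $f_1$ is $1+O(\eta)$ and is absorbed into $\sigma^2$. The divergence is at most $Cn\eta^2u^{-\kappa}=C\epsilon^2$.

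*Step 3: $\kappa>2B+2$.* We first write $f_0$ as a mixture of symmetric densities, each with variance one. Let $Z$ have a smooth symmetric density $\zeta$ supported on $1\le|z|\le2$, and put $w_0=1/(2EZ^2)\in[1/8,1/2]$. For $v\ge1$, let $g_v$ be the density of a variable that equals $vZ$ with probability $w_0/v^2$ and equals $c_vZ$ otherwise, where
$$c_v^2=\frac{w_0}{1-w_0/v^2}\in[1/8,1].$$
Each branch contributes $1/2$ to the variance. For $y>2$, $k>2$ and $\epsilon_0>0$, a change of variables gives
$$\int_1^\infty g_v(y)\,\epsilon_0v^{1-k}dv=M(k)y^{-k-1},\qquad M(k)=\epsilon_0w_0\int_1^2z^k\zeta(z)dz,\tag{9}$$
and only $v\in[y/2,y]$ contribute.

On $\{0\}\cup[1,\infty)$, let $\pi_0(dv)=\epsilon_0v^{1-\kappa}dv$ for $v\ge1$, with the remaining mass at 0. Fix $\epsilon_0$ so small that $\int_1^\infty g_v\,\pi_0(dv)\le f_0/2$, and define
$$g_0=\Big(f_0-\int_1^\infty g_v\,\pi_0(dv)\Big)\Big/\pi_0(\{0\}).$$
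Then $g_0$ is a symmetric density with variance one, $g_0\asymp f_0$, and $y^{\kappa+1}g_0(y)=c_0'+O(y^{-r})$. By construction $f_0=\int g_v\,\pi_0(dv)$.

For $v\ge1$ put $\varphi(v)=D((v/u)^\eta-1)_+$, where
$$D=\frac{c_0}{M(\kappa)+c_0'\Phi},\qquad \Phi=\int_1^\infty((v/u)^\eta-1)_+\,\pi_0(dv)\le C\eta u^{2-\kappa}.$$
Put $\varphi(0)=-D\Phi/\pi_0(\{0\})$ and $d\pi_1=(1+\varphi)d\pi_0$. The corresponding mixture is
$$f_1=f_0+\int_1^\infty g_v\varphi(v)\,\pi_0(dv)-D\Phi g_0.$$

We check the three properties. Property (i) holds because $\varphi\le C\eta$ on $[1,2u]$ and $\Phi=o(\eta)$. For $y>2u$, (9) gives
$$f_1(y)=DM(\kappa-\eta)u^{-\eta}y^{-\kappa+\eta-1}+\left[c_0-DM(\kappa)-D\Phi c_0'\right]y^{-\kappa-1}+O(y^{-\kappa-1-r}).$$
The bracket vanishes by the choice of $D$, which proves (ii). For $y\ge4u$ and $v\ge y/2$ we have $\varphi(v)\ge c\eta\log(y/u)$. With (9) and $\Phi=o(\eta)$, this proves (iii).

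We now build the processes. Set $\varrho(0)=1$ and $\varrho(v)=v^{-(\kappa-\eta-2)/B}$ for $v\ge1$. Since $\pi_i([v,\infty))\le Cv^{2-\kappa+\eta}$, Lemma 1 a) applies to both chains. Given the chain, draw independent observations from $g_{V_t}$. Let $Y_t=\varepsilon_t$ interleave $d+1$ independent copies of this sequence.

The resulting process is strictly stationary and mixes at rate $l^{-B}$. Any $d+1$ consecutive terms are independent. Hence $\varepsilon_t$ is independent of $X_t$, and $X_t$ has a product density satisfying A1. Given all hidden states and all earlier observations, $\varepsilon_t$ has mean zero and variance one, so SS holds. Since $u^\eta\to1$, Lemma 1 b) bounds the divergence by
$$C\eta^2\left(1+nu^{-(\kappa-2)(1+1/B)}+nu^{-2(\kappa-2)}\right)\le C\eta^2\left(1+e(u)^{-2}\right)\le C\epsilon^2.\tag{10}$$

*Step 4: the volatility term for $\kappa>4$.* In Steps 4 and 5, $X_t$ is uniform on $\mathcal G$, $m=0$, and $\varepsilon_t$ has density $f_0$ under both hypotheses. Let $\psi(x)=\psi_0((x-\mathbf x)/b)$, where $\psi_0$ is smooth and compactly supported, $0\le\psi_0\le1$ and $\psi_0(0)=1$. Put $\sigma^2=1+\delta\psi$, with $\delta=0$ under $P_0$ and $\delta=\epsilon b^s$ under $P_1$. Then A2 holds, and the targets have ratio $(1+\epsilon b^s)^{1/2}$.

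The density of $Y_t$ given $X_t=x$ is
$$f(y\mid x)=f_0(y)+\delta\psi(x)\dot f(y)+O\left(\delta^2\psi^2(x)f_0(y)\right),\qquad \dot f=-\tfrac12(yf_0)'.\tag{11}$$
Here $|\dot f|\le Cf_0$, $\int\dot f=0$ and $\int y^2\dot f=1$. For IID pairs the divergence is at most $Cnb^d\delta^2$. If $\kappa>4$, this is at most $C\epsilon^2$, as in Stone (1980).

*Step 5: the volatility term for $\kappa\le4$.* We split $\dot f$ into two parts. The first changes the variance and is hard to detect. The second preserves the variance and can be produced by changing the frequencies of two rare states.

If $\kappa=4$, replace $T$ by $b^{-d/(4B)}$ in this step. This does not change the order of $\Gamma$. By (8) and $s\ge d/(B-1)$, in all cases
$$b^sT^2\le C\Gamma,\qquad b^{2s}\Gamma\le C,\qquad b^{d/B}(T^2/\Gamma)^{1-1/B}\le C/\Gamma.\tag{12}$$
For $\kappa<4$, the first two inequalities use $\frac{\kappa-2}{2B+2-\kappa}\le\frac1{B-1}$ and $\frac{4-\kappa}{2B+2-\kappa}\le\frac1B$.

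Let $k$ be the multiple of $f_0(y)\left(y^2\mathbf 1\{|y|\le T\}-\int_{-T}^Tz^2f_0(z)dz\right)$ for which $\int y^2k=1$. The multiplier is of order $1/\Gamma$. Therefore
$$\int k=0,\qquad \int k^2/f_0\le C/\Gamma,\qquad \int(1+y^2)|k|\le C,\qquad |k|\le CT^2f_0/\Gamma.$$

Choose $c_2>0$ so that $c_2(f_0+|k|)$ has mass and second moment at most $1/2$. Add a multiple of a rescaling of $\zeta$ that brings both to one. The scale needed is bounded above and below. We obtain a symmetric density $g$ with variance one and
$$c_2(f_0+|k|)\le g\le CT^2f_0/\Gamma.$$
For small $c_3>0$, the functions $g_\pm=g\pm c_3(\dot f-k)$ are at least $g/2$. They are symmetric densities with variance one. Put $\eta=c_4\Gamma/T^2$, with $c_4$ so small that $2\eta g\le f_0/2$.

Define a joint law for a state in $\{+,-,0\}$ and the pair $(X,Y)$ by the sub-densities
$$p_\pm(x,y)=\Big(\eta\pm\frac{\delta}{2c_3}\Big)\psi(x)\big[g_\pm(y)+\delta\psi(x)k(y)\big],\qquad p_0=f(y\mid x)-p_+-p_-.$$
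By (11),
$$p_0=f_0-2\eta\psi g+\delta\psi(1-2\eta\psi)k+O(\delta^2\psi^2f_0).\tag{13}$$
By (12), $\delta\le C\epsilon\eta$, so all three functions are nonnegative for small $\epsilon$. They sum to $f(y\mid x)$. Hence $Y/\sigma(X)$ is independent of $X$ and has density $f_0$. Given $X=x$ and either state $\pm$, $Y$ is symmetric with variance $1+\delta\psi(x)$. By subtraction the same is true in state 0.

Put $\bar\psi=\int_{\mathcal G}\psi\asymp b^d$. The states $\pm$ have probabilities $(\eta\pm\delta/(2c_3))\bar\psi$, and the probability of state 0 does not depend on $\delta$. Run the chain with $\varrho(\pm)=(\eta\bar\psi)^{1/B}$ and $\varrho(0)=1$. Given the chain, draw the pairs $(X_t,Y_t)$ independently from the normalized $p_{V_t}$. Then SS holds, and A1 follows from Lemma 1 a).

By Lemma 1 b), the divergence between the chains is at most
$$C\delta^2\eta^{-1}b^d\left(1+n(\eta b^d)^{1/B}\right).$$
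Given the chain, bound each divergence by the $\chi^2$ divergence. Using (13) and $g_\pm\ge cf_0$, the observations add at most $Cnb^d(\delta^2/\Gamma+\delta^4)$. By (12) and (8), the total is at most $o(1)+Cnb^d\delta^2/\Gamma\le C\epsilon^2$. $\square$

### Upper bounds

The next inequality combines a bound on conditional expectations with mixing. It shows that the clustering constructed above is the worst possible.

**Lemma 2.** *Assume SS and A1. Let $\xi_t=\xi(X_t,\varepsilon_t)$ and $A_t=E(\xi_t\mid\mathcal F_{t-1})$. Suppose that $|\xi_t|\le K$, $E(|\xi_t|\mid\mathcal F_{t-1})\le\lambda$ and $E|A_t|\le\mu$, where $0<\mu\le\lambda$. Then for every $\epsilon\in(0,1]$,*
$$\mathrm{Var}\sum_{t=1}^nA_t\le Cn\left\{\epsilon(E\xi_0^2+K\mu)+\epsilon^{-1}\lambda^{1+1/B}\mu^{1-1/B}\right\},$$
*where $C$ depends only on $B$ and $L$. The bound with $\epsilon=1$ also holds for $\mathrm{Var}\sum_{t=1}^n\xi_t$.*

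*Proof.* For $l\ge0$ let $\gamma_l=\mathrm{Cov}(A_0,A_l)$. Since $A_0$ is $\mathcal F_{-1}$-measurable, also $\gamma_l=\mathrm{Cov}(A_0,\xi_l)$. The variance is at most $2n\max_j|\sum_{l=0}^j\gamma_l|$. Put
$$\ell_0=\left\lceil\max\{\epsilon K/\lambda,(\lambda/\mu)^{1/B}\}\right\rceil.$$
Since $|\gamma_l|\le2\lambda\mu$, the lags below $\ell_0$ contribute at most $4\epsilon K\mu+4\lambda^{1+1/B}\mu^{1-1/B}$.

Split the remaining lags into blocks contained in $[\ell,2\ell)$, with $\ell=2^i\ell_0$. On one block, let $S=\sum\xi_l$, $M=\sum(\xi_l-A_l)$ and $\Lambda=\lambda\ell/\epsilon$. Note that $\Lambda\ge K$. Let $\bar S$ be $S$ clipped to $[-2\Lambda,2\Lambda]$. It depends only on observations from time $\ell$ onward, so
$$|\mathrm{Cov}(A_0,\bar S)|\le8\lambda\Lambda\alpha(\ell)\le C\epsilon^{-1}\lambda^2\ell^{1-B}.$$
Because $|S-M|\le\Lambda$, we have $|S-\bar S|\le M^4/\Lambda^3$. The conditional variances of the terms of $M$ are at most $K\lambda$. Rosenthal's inequality therefore gives
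$$EM^4\le C(\ell^2K\lambda+\ell K^2)E\xi_0^2\le C\ell K\Lambda\,E\xi_0^2.$$
Hence $|\mathrm{Cov}(A_0,S-\bar S)|\le C\epsilon^2K\,E\xi_0^2/(\lambda\ell)$.

Both block bounds decrease geometrically in $i$. Their sums are at most $C\epsilon^{-1}\lambda^{1+1/B}\mu^{1-1/B}$ and $C\epsilon E\xi_0^2$, respectively. The last assertion follows because $\sum(\xi_t-A_t)$ has variance at most $nE\xi_0^2$. $\square$

Suppose that $\xi_t$ is bounded by a constant and vanishes unless $|\varepsilon_t|>cy$, where $y\ge1$. By Chebyshev's inequality and FR we may take $\lambda=Cy^{-2}$ and $\mu=Cy^{-\kappa}$. Thus
$$\mathrm{Var}\sum_{t=1}^n\xi_t\le Cny^{\kappa_*-2\kappa}=C\left(ny^{-\kappa}e(y)\right)^2.\tag{14}$$

A member of $\mathcal P_n$ has an exponent $\kappa'$ with $|\kappa'-\kappa|\le1/\log n$. Replacing $\kappa$ by $\kappa'$ changes the powers of $T$, $u_n$ and $p$ used below only by bounded factors. We therefore write $\kappa$ for the true exponent, including in $e(\cdot)$. The case distinctions in A3 and in $\Gamma$ still refer to the nominal value.

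Let $c_T\in[1/2,1]$ solve $E\chi(\varepsilon_t/c_T)=0$, with $c_\infty=1$. For large $T$ it exists by continuity and FR. The first stage estimates $c_T\sigma$, and the factor $c_T$ cancels in the final estimators.

**Lemma 3.** *Let $\Delta_J=\sup_J\left(|\hat m-m|+|\log\hat\sigma-\log(c_T\sigma)|\right)$. Under the conditions of Theorem 2, $\Delta_J\le C$ and $E\Delta_J\le C\delta_n$.*

*Proof.* The first bound follows from clipping. Write $[\xi]=(n_1b^d)^{-1}\sum_{t\le n_1}\mathbf 1\{X_t\in J\}\xi_t$. For bounded $\xi_t=\xi(X_t,\varepsilon_t)$,
$$\mathrm{Var}[\xi]\le\frac{C}{nb^{2d}}\sum_{l\ge1}\min(b^d,l^{-B})\le\frac C{nb^{d+d/B}}\le Cb^{2s-d/B}\le Cb^s.$$
Fix $K_0\ge L(2L+1)$ such that $P(K_0\le\varepsilon_t\le2K_0)\ge c$ throughout the class. By Chebyshev's inequality, there is an event $\Omega$ with probability at least $1-Cb^s$ on which
$$[1]\le C,\qquad [zz^\top\mathbf 1\{K_0\le\varepsilon\le2K_0\}]\ge cI.$$
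Its complement contributes $O(b^s)$ to $E\Delta_J$. On $\Omega$,
$$\sup_J|\hat m-m|\le D_J:=C\left(b^s+|[z\sigma\varepsilon]|\right).$$
Martingale orthogonality and (8) give $ED_J^2\le Cb^{2s}$.

Let $z^\top\beta_0$ be the Taylor polynomial of $\log(c_T\sigma)$ at $x_J$, and put $\Psi(\beta)=[z\chi((Y-\hat m)e^{-z^\top\beta})]$. Then $-\Psi$ is the gradient of a convex function. Observations with $K_0\le\varepsilon_t\le2K_0$ have $1\le Y_t-\hat m(X_t)\le C$, so they are not truncated when $|\beta-\beta_0|\le1$. On $\Omega$, the function is therefore strongly convex on this ball.

If $|\Psi(\beta_0)|$ is below a small constant, it follows that $\Psi$ has a unique zero and $|\hat\beta-\beta_0|\le C|\Psi(\beta_0)|$. Otherwise we use clipping. In both cases, on $\Omega$,
$$\sup_J|\log\hat\sigma-\log(c_T\sigma)|\le C\left(b^s+|\Psi(\beta_0)|\right).$$
Since $|\chi(y)-\chi(y')|\le|y^2-y'^2|$, on $\Omega$ we also have
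$$\left|\Psi(\beta_0)-[z\chi(\varepsilon/c_T)]\right|\le Cb^s[\varepsilon^2]+CD_J[1+|\varepsilon|].$$
By the Cauchy–Schwarz inequality and $[|\varepsilon|]^2\le[1][\varepsilon^2]$, the right side has expectation $O(b^s)$ on $\Omega$.

It remains to bound the score. Let $\xi_t$ be a coordinate of $\mathbf 1\{X_t\in J\}z(X_t)\chi(\varepsilon_t/c_T)$. Since $\varepsilon_t$ is independent of $X_t$, $E\xi_t=0$ and $E\xi_t^2\le Cb^d\Gamma$. If $\kappa>4$, the $\xi_t$ are martingale differences. If $\kappa\le4$, put $R_t=(\varepsilon_t^2-c_T^2T^2)_+$. Then
$$c_T^2\chi(\varepsilon_t/c_T)=\varepsilon_t^2-1-(R_t-ER_t),$$
so $E|A_t|\le Cb^dER_t\le Cb^dT^{2-\kappa}$. Apply Lemma 2 with $K=T^2$, $\lambda=5$ and $\mu=Cb^dT^{2-\kappa}$. By (8), $\mathrm{Var}\sum\xi_t\le Cnb^d\Gamma$. In every case,
$$E\left|[z\chi(\varepsilon/c_T)]\right|^2\le C\Gamma/(nb^d)\le Cb^{2s}.\qquad\square$$

We treat the two kinds of residuals together. Let $(W_t,\hat W_t,\omega(y))$ be either
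$$(\varepsilon_t,\ c_T\hat\varepsilon_t,\ \delta_n)\qquad\text{or}\qquad(\sigma(X_t)\varepsilon_t,\ \hat U_t,\ \delta_n/y).$$
Let $S(y)$ and $\hat S(y)$ count the $t\in\mathcal I$ with $W_t>y$ and $\hat W_t>y$, respectively. Put $\bar G(y)=P(W_t>y\mid X_t\in\mathcal G)$ and $\bar n=E|\mathcal I|\asymp n$. By A1, $|\mathcal I|/\bar n=1+O_p(n^{-1/2})$. By FR, $\bar G(y)=c_Gy^{-\kappa}(1+O(y^{-r}))$, and its density is of order $y^{-\kappa-1}$ for large $y$.

**Lemma 4.** *Under the conditions of Theorem 2, there is a constant $y_0$ such that for $y\ge y_0$,*
$$E|\hat S(y)-S(y)|\le C\left(ny^{-\kappa}\omega(y)+1\right),\tag{15}$$
$$E|\hat S(y)-\bar n\bar G(y)|\le Cny^{-\kappa}\left(\omega(y)+e(y)\right).\tag{16}$$

*Proof.* Let $X_t\in J$. The indicators of $W_t>y$ and $\hat W_t>y$ can differ only if $W_t>0$ and $|\log(W_t/y)|\le C\Delta_J\omega(y)/\delta_n$. Define
$$E_i=\{\Delta_J>2^{i-1}\delta_n\},\qquad H_i=\{X_t\in J,\ W_t>0,\ |\log(W_t/y)|\le C2^i\omega(y)\},$$
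except that $E_0$ is the whole space. If the indicators differ, then $E_i\cap H_i$ occurs for some $i\ge0$ with $2^i\delta_n\le C$. There are $O(\log n)$ such $i$.

We have $P(H_i)\le Cb^dy^{-\kappa}2^i\omega(y)$, and Lemma 3 gives $\sum_i2^iP(E_i)\le C$. The two events are at least $n/3$ periods apart, so $P(E_i\cap H_i)\le P(E_i)P(H_i)+Cn^{-B}$. Sum over $i$, $J$ and $t$. Since $n^{1-B}b^{-d}\log n\le Cb^{2s}\log n\le C$, we obtain (15).

If $ny^{-\kappa}\ge1$, then $ny^{-\kappa}e(y)\ge1$, and (16) follows from (14) and (15). Otherwise $e(y)\ge1$, and it follows from $\hat S(y)\le S(cy)$. $\square$

**Theorem 2.** *Proof.* All bounds in this proof are uniform over $\mathcal P_n$. Let $Q=\bar G^{-1}$, and let $\hat Q$ be the empirical upper quantile function of the $\hat W_t$. Take $w\ge p_*$ with $w\to0$, and put $\varsigma=\omega(Q(w))+e(Q(w))$, which tends to zero. At $y=Q(w)(1\pm M\varsigma)$, the ratio $\bar G(y)/w$ differs from one by at least $cM\varsigma$. Markov's inequality and (16) at these two points give
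$$\hat Q(w)/Q(w)-1=O_p(\varsigma).\tag{17}$$

Suppose first that $p\ge p_*$, and take $W_t=\varepsilon_t$ and $q=q(a)$. By (17), $c_T\hat q/q-1=O_p(\delta_n+\tau_n)$. As in Rockafellar and Uryasev (2000), $c_T\hat E$ is the minimum of the convex function
$$H(y)=y+\frac1{p|\mathcal I|}\int_y^\infty\hat S(z)\,dz,$$
and it is attained at $c_T\hat q$. By convexity,
$$0\le H(q)-c_T\hat E\le|c_T\hat q-q|\,\left|1-\frac{\hat S(q)}{p|\mathcal I|}\right|.\tag{18}$$
Since $\kappa_*/2<\kappa-1$, we can integrate (16) over $(q,\infty)$. This shows that $H(q)$ estimates $E(\varepsilon_t\mid\varepsilon_t>q)$ with relative error $O_p(\delta_n+e(q))$. By (18), so does $c_T\hat E$.

Suppose next that $p<p_*$. Apply (17) to the $\hat U_t$ at $p_*$ and $2p_*$. With the expansion of $\bar G$, this gives $\hat\gamma-1/\kappa=O_p(u_n^{-r}+\delta_n/u_n)$. By FR,
$$q(a)=q(1-p_*)(p_*/p)^{1/\kappa}\left(1+O(u_n^{-r})\right),\qquad E(\varepsilon_t\mid\varepsilon_t>q(a))=\frac{q(a)}{1-1/\kappa}\left(1+O(u_n^{-r})\right).$$
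Hence $c_T\hat q$ and $c_T\hat E$ have relative error
$$O_p\left(\delta_n+(u_n^{-r}+\delta_n/u_n)(1+\log(p_*/p))\right)=O_p(\delta_n+\tau_n),$$
because $\log(1/p)=o(u_n)$.

Finally, Lemma 3 shows that $\hat m(\mathbf x)$ and $\hat\sigma(\mathbf x)/c_T$ estimate $m(\mathbf x)$ and $\sigma(\mathbf x)$ with error $O_p(\delta_n)$. Since $q(a)\to\infty$, the theorem follows from (2). $\square$

**Theorem 3.** *Proof.* a) Put $q=q(a)$ and $\bar N=p\bar n\asymp nq^{-\kappa}$. Then $N-\bar N=o_p(\bar N^{1/2})$. Consider $\xi_t=\mathbf 1\{X_t\in\mathcal G\}g_n(\varepsilon_t/q)$ for $2n/3<t\le n$. Assume that the $g_n$ are uniformly bounded, vanish on $(-\infty,1/2]$, and satisfy $Eg_n^2(\varepsilon_t/q)/p\to\varsigma^2$.

Lemma 2, with $\lambda=Cq^{-2}$ and $\mu=Cq^{-\kappa}$, gives
$$\mathrm{Var}\sum A_t\le C\bar N\left(\epsilon+\epsilon^{-1}q^{(\kappa-2)/B-2}\right).$$
Since $\kappa<2B+2$ and $\epsilon$ is arbitrary, this variance is $o(\bar N)$. By (14), $\sum\xi_t^2/\bar N\to\varsigma^2$ in probability. Also $E\sum|A_t^2-2A_t\xi_t|\le Cq^{-2}\bar N$. The martingale central limit theorem applied to $\xi_t-A_t$ therefore yields
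$$\bar N^{-1/2}\sum(\xi_t-E\xi_t)\overset d\to\mathcal N(0,\varsigma^2).\tag{19}$$

For the quantile, fix $z\in\mathbb R$ and put $y=q(1+z\bar N^{-1/2})$. By FR, $ES(y)=\bar N-(\kappa z+o(1))\bar N^{1/2}$. By (15), $\hat S(y)-S(y)=o_p(\bar N^{1/2})$. Apply (19) to the indicator of $\varepsilon_t>y$, for which $\varsigma^2=1$. Then
$$P(c_T\hat q\le y)=P(\hat S(y)\le N)\to P(\mathcal N(0,1)\le\kappa z),$$
which gives the variance $\kappa^{-2}$.

For the shortfall, (18) shows that $c_T\hat E=H(q)+O_p(q/\bar N)$. Fix $M>1$. By (15), we may replace $\hat S$ by $S$ in $\int_q^{Mq}\hat S$. Then (19) applies with $g_n(y)=\min\{(y-1)_+,M-1\}$. By (16),
$$E\left|\int_{Mq}^\infty(\hat S-\bar n\bar G)\right|\le Cq\bar N^{1/2}M^{1-\kappa/2}.$$
Letting $M\to\infty$, we find that $\bar N^{1/2}(H(q)-E(\varepsilon_t\mid\varepsilon_t>q))/q$ is asymptotically normal with mean zero and variance
$$\int_1^\infty(y-1)^2\kappa y^{-\kappa-1}dy=\frac2{(\kappa-1)(\kappa-2)}.$$
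Since $E(\varepsilon_t\mid\varepsilon_t>q)/q\to\kappa/(\kappa-1)$, this gives the stated variance. For both risk measures, the first-stage error at $\mathbf x$ is $O_p(\delta_n)=o_p(\bar N^{-1/2})$.

b) Take $j=1$, and let $P_0$ be the process built from $\pi_0$ in Step 3, now with $\varrho(v)=v^{-(\kappa-2)/B}$. It does not depend on $n$. Put
$$y_N=q(1-N/n),\qquad u=y_N/4,\qquad \eta=\min\{1,Me(u)\},$$
where $M$ is a large constant. We have $N\asymp nu^{-\kappa}$ and $\sqrt N\,e(u)\asymp u^{(\kappa_*-\kappa)/2}\to\infty$. Hence $\eta\sqrt N\to\infty$.

Form $P_1$ by moving a fraction $\eta$ of the mass of $\pi_0$ on $[u,\infty)$ to state 0. As in (10), the divergence of $P_1$ from $P_0$ is at most $C\eta^2(1+e(u)^{-2})\le C(1+M^2)$.

Let $S$ count the $t\le n$ with $\varepsilon_t>y_N(1-c_5\eta)$, where $0<c_5\le1/2$. We compare its mean under $P_1$ with $N$. Lowering the threshold from $y_N$ adds at most $Cc_5\eta N$. By (9), removing the mass subtracts at least $c\eta N$. Moving that mass to state 0 adds $O(\eta u^{2-\kappa}N)$. So for small $c_5$, $E_1S\le N(1-c\eta)$.

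If $\eta<1$, then (14) gives $\mathrm{Var}_1S\le CN^2\eta^2/M^2$, with $C$ independent of $M$. Here we use that (14) needs only SS, A1 and $P(|\varepsilon_t|>y)\le Cy^{-\kappa}$. If $\eta=1$, only state 0 can produce an exceedance. Lemma 2 with $\lambda=\mu=Cu^{-\kappa}$ then gives $\mathrm{Var}_1S\le CN$. In both cases, $P_1(S\le N)\ge1/2$ for large $M$ and $n$.

For any event $A$, $P_1(A)\log(1/P_0(A))\le\mathrm{KL}(P_1,P_0)+\log2$. Hence $P_0(S\le N)$ is bounded away from zero. On this event $\varepsilon_{(n-N)}\le y_N(1-c_5\eta)$. Since $\eta\sqrt N\to\infty$, the claim follows. $\square$

## References

Ahmad, A. A., Deme, E. H., Diop, A., Girard, S. and Usseglio-Carleve, A. (2020). Estimation of extreme quantiles from heavy-tailed distributions in a location-dispersion regression model. *Electronic Journal of Statistics* 14, 4421–4456.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys* 2, 107–144.

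Chaouch, M. and Bouchentouf, A. A. (2026). Conditional extreme market risk forecasting from intraday return curves. arXiv:2611.38974.

Daouia, A., Stupfler, G. and Usseglio-Carleve, A. (2023). Inference for extremal regression with dependent heavy-tailed data. *Annals of Statistics* 51, 2040–2066.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 30, 63–82.

Drees, H. (2003). Extreme quantile estimation for dependent data, with applications to finance. *Bernoulli* 9, 617–657.

Drost, F. C. and Nijman, T. E. (1993). Temporal aggregation of GARCH processes. *Econometrica* 61, 909–927.

Girard, S., Stupfler, G. and Usseglio-Carleve, A. (2021). Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. *Annals of Statistics* 49, 3358–3382.

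Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics* 12, 1079–1084.

Hill, J. B. (2015). Tail index estimation for a filtered dependent time series. *Statistica Sinica* 25, 609–629.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 73–101.

Kulik, R. and Soulier, P. (2011). The tail empirical process for long memory stochastic volatility sequences. *Stochastic Processes and their Applications* 121, 109–134.

Lee, S.-W. and Hansen, B. E. (1994). Asymptotic theory for the GARCH(1,1) quasi-maximum likelihood estimator. *Econometric Theory* 10, 29–52.

Linton, O., Pan, J. and Wang, H. (2010). Estimation for a nonstationary semi-strong GARCH(1,1) model with heavy-tailed errors. *Econometric Theory* 26, 1–28.

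Martins-Filho, C., Yao, F. and Torero, M. (2018). Nonparametric estimation of conditional value-at-risk and expected shortfall based on extreme value theory. *Econometric Theory* 34, 23–67. arXiv:1612.08099.

McNeil, A. J. and Frey, R. (2000). Estimation of tail-related risk measures for heteroscedastic financial time series: an extreme value approach. *Journal of Empirical Finance* 7, 271–300.

Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. *Bernoulli* 20, 979–989.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2(3), 21–41.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* 8, 1348–1360.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the k largest observations. *Journal of the American Statistical Association* 73, 812–815.
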